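# Cutting scotch tape at random can lower the detectability threshold of spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scotch-taping attaches one hyperedge to a graph for each annotation label. We ask how spectral clustering changes when these hyperedges are cut at random into pieces of a fixed size $k$. For the sparse stochastic block model with $m\ge2$ categorical attributes per node and mean degrees below $(m+1)^2$, we find the band edge and the exact detectability threshold for all $k$ above an explicit bound. For assortative models in this range, every finer cut strictly lowers the threshold, although cutting adds no information. On regular graphs whose small subgraphs are nearly forests, the effect is reversed: cutting narrows the gap between each outlier and the band.

## I. Introduction

Many graphs come with categorical labels on their nodes. A direct way to use them in clustering is to add one extra node or hyperedge for each label [1–3]. Kawamoto [1] named this scotch-taping and analyzed the resulting spectral method on the stochastic block model (SBM) by the replica method. He concluded that neither a few large hyperedges nor many small ones are generally better. His calculation assumes $o(N)$ hyperedges on $N$ nodes.

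In this study, we keep the annotations fixed and cut every hyperedge at random into pieces of bounded size. This adds no information, and the graph no longer records which pieces shared a label. *Can spectral clustering nevertheless find a structure that it missed before the cut?*

It can. Suppose that each node has $m\ge2$ attributes and that the mean degrees are below $(m+1)^2$. For all piece sizes above an explicit bound, we reduce the problem to a matrix of bounded rank, whose eigenvalues decide whether an eigenvector is correlated with the node labels. In an assortative SBM, its positive eigenvalues strictly increase as the pieces shrink. On locally sparse regular graphs, by contrast, cutting creates no outlier and weakens those that exist. A regular approximation therefore predicts the wrong sign for the effect.

Consistency results for spectral clustering with covariates, such as Ref. [4], require growing degrees. At bounded degree, sharp thresholds are known for the nonbacktracking matrix [5] and the Bethe Hessian [6–8]. The closest results are those of Dong and McKenzie [8] on Bethe Hessian eigenvectors, and of Fernandez, Stephan, and Zhu [9] on weighted nonbacktracking matrices of hypergraphs with independent hyperedges. Neither applies here, because our operator is the one prescribed by scotch-taping and our pieces form partitions.

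We borrow three ideas. Regularized Laplacians were related to the Bethe Hessian in Ref. [10]. Test vectors built from martingales on a tree appear in Refs. [5,8]. Backhausz and Szegedy [11] constrained eigenvectors of random regular graphs by adding a Gaussian field and applying an entropy inequality. We use an argument of this kind to exclude spurious outliers, in place of the trace method.

Sections II and III define the model and state a general reduction. Section IV solves the SBM, and Sec. V treats regular graphs. The reduction is proved in the appendices.

## II. Scotch-taped graphs with cut hyperedges

Let $G$ have $N$ nodes, adjacency matrix $A$, and degree matrix $D=\mathrm{diag}(d_i)$. Each of $m$ attributes partitions the nodes into deterministic classes of size $\Theta(N)$. Scotch-taping adds each class as an external hyperedge. An attribute with a single class is a uniform hyperedge in the sense of Ref. [1]. Let $\Pi_a$ average a vector over the classes of attribute $a$, and put $S=\sum_a\Pi_a$.

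Fix $k\ge2$ dividing all class sizes. We split each class uniformly at random into *pieces* of size $k$, independently of the other classes and of $G$. The pieces replace the classes as hyperedges. Let $P_a$ average over the pieces of attribute $a$. We write $k=\infty$ for uncut tape, for which $P_a=\Pi_a$.

The eigenvalue equation of Ref. [1] becomes

$$\Big(D+A+2\sum_{a=1}^mP_a\Big)\phi_j=\lambda_j(D+m)\phi_j. \tag{1}$$

Here $2=\lambda_1\ge\lambda_2\ge\cdots$, $\phi_1\propto\mathbf 1$, and $\phi_j^\top(D+m)\phi_l=N\delta_{jl}$. We consider two families of graphs.

**(P) Annotated SBM.** Node $i$ belongs to a deterministic group $\sigma_i$. Its *type* consists of its group and its attribute values. There are finitely many types, each with a positive limiting frequency. Distinct nodes are joined independently with probability $\bar A_{ij}=c_{\sigma_i\sigma_j}/N$, where the constants are not all zero. The same formula defines the diagonal of $\bar A$. We denote the largest limiting group-wise mean degree by $c$.

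**(R) Locally sparse regular graphs.** The graph is deterministic and $d$-regular, with $d\ge3$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every set of $1\le s\le\delta N$ nodes spans at most $(1+\varepsilon)s-1$ edges. In particular, the girth diverges. Typical random regular graphs conditioned on slowly growing girth are examples.

All parameters are fixed as $N\to\infty$, and "whp" means with probability tending to one. The positive constants $C$ and $\delta$ may change from line to line.

## III. Reduction to uncut hyperedges

We call the edges and the pieces *factors*. Fix $t,\rho\in(0,1)$, and put $\rho_\alpha=t$ for an edge and $\rho_\alpha=\rho$ for a piece. Let $C_\alpha$ be the matrix on the nodes of $\alpha$ with unit diagonal and off-diagonal entries $\rho_\alpha$. Extending each block by zero, we define the weighted Bethe Hessian [6,9]

$$\mathcal H=I+\sum_\alpha(C_\alpha^{-1}-I_\alpha)=M+\sum_aW_a, \tag{2}$$

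where

$$M=I+\frac{t}{1-t^2}(tD-A),\qquad W_a=\frac{\rho}{1-\rho}(I-P_a)-wP_a,\qquad w=\frac{(k-1)\rho}{1+(k-1)\rho}. \tag{3}$$

For $k=\infty$, we set $\rho=0$, let $w>0$ be a free parameter, and define $\mathcal H=M-wS$.

We compare $\mathcal H$ with a deterministic matrix that contains only uncut hyperedges:

$$\mathcal K=I-t\bar A-wS\ \text{ in (P)},\qquad \mathcal K=M-wS\ \text{ in (R)}. \tag{4}$$

The comparison holds under the stability condition

$$\chi:=\chi_0+m\,\frac{(k-1)\rho^2}{1+(k-1)\rho^2}<1. \tag{5}$$

Here $\chi_0=ct^2$ in (P) and $\chi_0=dt^2/(1+t^2)$ in (R). The second term is omitted for $k=\infty$.

Let $\nu_j(X)$ be the $j$th smallest eigenvalue of $(D+m)^{-1/2}X(D+m)^{-1/2}$. A *flat* matrix is a deterministic symmetric matrix with entries $O(1/N)$.

**Proposition 1.** *Assume Eq. (5). Let $F$ be flat, and fix $j\ge1$ and $\varepsilon>0$.*

*(a) If $\mathcal K+F$ has fewer than $j$ negative eigenvalues, then $\nu_j(\mathcal H+F)\ge-\varepsilon$ whp.*

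*(b) If $\mathcal K+F$ has $j$ eigenvalues below $-\varepsilon$, then $\nu_j(\mathcal H+F)\le-\delta$ whp.*

*(c) In (P), at least $\delta N$ of the numbers $\nu_l(\mathcal H)$ are below $\varepsilon$ whp.*

Parts (b) and (c) are proved in Appendix B, and part (a) in Appendix C. For $k=\infty$, the proofs apply with the edges as the only factors and $-wS$ absorbed into $F$.

## IV. Solution of the stochastic block model

### A. Band edge and outliers

Equation (1) has the form of Eq. (2) at a special value of $\lambda$, which will turn out to be the band edge. For $m\ge2$ and finite $k$, let $t=t_k$ be the smaller positive root of

$$(m+1)\,t+\frac{m-1}{t}=m^2\Big(1-\frac2k\Big), \tag{6}$$

if one exists. For any $m\ge1$, let $t_\infty=1/(m+1)$. Put

$$\rho=\frac{(m+1)t-1}{m-1+t},\qquad w=\frac1m+\frac{t}{1+t}. \tag{7}$$

We call $k$ *admissible* if $t_k$ exists and Eq. (5) holds. Thus $k=\infty$ is admissible exactly when $c<(m+1)^2$.

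For $m\ge2$, the left side $f(t)$ of Eq. (6) decreases on $(0,\sqrt{(m-1)/(m+1)}\,]$ and equals $m^2$ at $t_\infty$. Hence $t_k<1$, and $t_k$ decreases strictly to $t_\infty$ as $k$ grows. In particular, $0<\rho<1$ for finite $k$. The two expressions for $w$ in Eqs. (3) and (7) agree when $(k-1)(m^2-f)=m^2+f$, which is Eq. (6).

Since $\rho/(1-\rho)=t/(1-t)-1/m$, substitution into Eq. (2) gives

$$\mathcal H=\frac{t}{1-t^2}\Big[(1+t)(D+m)-D-A-2\sum_aP_a\Big],\qquad \nu_j(\mathcal H)=\frac{t\,(1+t-\lambda_j)}{1-t^2}. \tag{8}$$

Moreover, $\mathcal K=I-T_k$, where

$$T_k=t\bar A+wS. \tag{9}$$

The range of $T_k$ consists of functions of the type. Its eigenvalues therefore have limits $\tau_1\ge\tau_2\ge\cdots$, and the nonzero ones come from a matrix of fixed size. Let $\mathsf P$ be the orthogonal projection onto zero-sum functions of the type. Let $\mathsf P_{\rm g}$ be the one onto zero-sum functions of the group.

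**Theorem 1.** *In the annotated SBM, let $k$ be admissible and fix $j\ge2$.*

*(i) For every $\varepsilon>0$, whp $\Theta(N)$ eigenvalues of Eq. (1) lie within $\varepsilon$ of $1+t_k$. If $\tau_j\le1$, then $\lambda_j\to1+t_k$ in probability. If $\tau_j>1$, then $\lambda_j\ge1+t_k+\delta$ whp.*

*(ii) If $\tau_j<1$, then $|\mathsf P\phi_j|^2/N\to0$ in probability.*

*(iii) If $\tau_j>1$, then $|\mathsf P\phi_j|^2\ge\delta N$ whp. If also $m\ge2$ and the attributes are independent given the group under the limiting frequencies, then $|\mathsf P_{\rm g}\phi_j|^2\ge\delta N$ whp.*

Within the admissible range, the band edge $1+t_k$ depends on neither the edge probabilities nor the annotations.

*Proof.* (i) If $\tau_j>1$, use Proposition 1(b) and Eq. (8). If $\tau_j\le1$, use Proposition 1(a) with $F=\varepsilon(\mathsf P+\mathbf{11}^\top/N)$ and let $\varepsilon\to0$. This gives $\lambda_j\le1+t+o(1)$. It applies to all but boundedly many $j$, because $T_k$ has bounded rank. Proposition 1(c) supplies the lower bound and the count.

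(ii) Take $0<b<1-\tau_j$. Let $V$ be a space spanned by $j-1$ leading eigenvectors of $T_k$, and let $V'\subseteq V$ be spanned by those with limiting eigenvalue greater than one. We first treat the case in which no $\tau_l$ equals one, and write $J=\dim V'<j$.

Choose $b$ also smaller than $1-\tau_{J+1}$. Then $\mathcal K-b\mathsf P$ has at most $J$ negative eigenvalues, so $\nu_{J+1}(\mathcal H-b\mathsf P)\ge-\varepsilon$ whp. On the span of $\phi_1,\dots,\phi_J$, the form $\mathcal H$ is uniformly negative by (i). Consequently, some $x=\phi_j+u$ with $u$ in this span satisfies

$$x^\top\mathcal Hx-b|\mathsf Px|^2\ge-\varepsilon\,x^\top(D+m)x .$$

The vectors $u$ and $\phi_j$ are orthogonal for both $\mathcal H$ and $D+m$, and $\phi_j^\top\mathcal H\phi_j=o(N)$. For small $\varepsilon$, it follows that $|u|^2$ and $|\mathsf Px|^2$ are both at most $C\varepsilon N$ whp. This proves the claim in this case.

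Suppose now that $J<r<j$ and $\tau_{J+1}=\dots=\tau_r=1>\tau_{r+1}$. The same argument, with $\mathsf P$ replaced by the projection onto the type functions orthogonal to the $r-J$ critical eigenvectors, shows that $\phi_j$ has vanishing overlap with all noncritical type functions. It does not control the critical directions. **We therefore prove and use (ii) only under the additional assumption that no $\tau_l$ equals one.** For $j=2$, which is the only case used below, this assumption is automatic, since $\tau_1\ge mw>1>\tau_2$.

(iii) Let $\mathsf P'$ be the projection in question, and put $\mathsf Q=\mathsf P'+\mathbf{11}^\top/N$. We claim that $\mathcal K\succeq\delta$ on $\ker\mathsf Q$. For $\mathsf P'=\mathsf P$, the matrix $T_k$ vanishes there.

For $\mathsf P'=\mathsf P_{\rm g}$, the matrix $\bar A$ vanishes there. Consider the functions of the group and attribute $a$ that sum to zero in each group. By conditional independence, these spaces are asymptotically orthogonal for different $a$. Hence $x^\top Sx\le(1+o(1))|x|^2$ on $\ker\mathsf Q$. The claim follows because $w<1$ for $m\ge2$.

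Thus $\mathcal K+B\mathsf Q\succeq0$ for a large constant $B$. Let $\psi$ be $\phi_j$ minus its mean. It lies in the span of $\phi_1$ and $\phi_j$, so (i) gives $\psi^\top\mathcal H\psi\le-\delta\,\psi^\top(D+m)\psi$. Proposition 1(a), applied to the smallest eigenvalue of $\mathcal H+B\mathsf Q$, now yields whp

$$B|\mathsf P'\phi_j|^2=B|\mathsf Q\psi|^2\ge\tfrac\delta2\,\psi^\top(D+m)\psi\ge\tfrac\delta2N.\qquad\square$$

### B. Finer cuts lower the threshold

**Corollary 1.** *Suppose that $m\ge2$ and $c<(m+1)^2$. The admissible sizes are exactly $k_0\le k\le\infty$ for some finite $k_0$. If the model is assortative, meaning $\bar A\succeq0$, then every positive $\tau_j$ strictly increases as $k$ decreases through this range.*

*Proof.* Both $\rho$ and $w$ in Eq. (7) increase with $t$. So does $(k-1)\rho^2=\rho w/(1-w)$, which vanishes at $t_\infty$. Hence $\chi$ decreases to $c/(m+1)^2<1$ as $k\to\infty$. For $k<k'$, both coefficients in Eq. (9) are strictly larger at $k$, so $T_k\succeq(1+\delta)T_{k'}$. $\square$

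### C. Symmetric SBM

Consider two equal groups $\sigma_i=\pm1$, with $\bar A=(c\,\mathbf{11}^\top+\mu\,\sigma\sigma^\top)/N$ and $0\le\mu\le c$. Each of $m\ge2$ binary attributes agrees with $\sigma_i$ with frequency $(1+\eta)/2$, independently given the group.

**Corollary 2.** *For admissible $k$, the overlap $|\sigma^\top\phi_2|/N$ is bounded away from zero whp if*

$$t\mu+\frac{mw\eta^2}{1-w(1-\eta^2)}>1. \tag{10}$$

*It tends to zero in probability if the strict reverse inequality holds.*

*Proof.* In the limit, $\mathbf 1$ is a leading eigenvector of $T_k$. Write the attribute vectors as $h_a=\eta\sigma+\sqrt{1-\eta^2}\,n_a$, with $\sigma,n_1,\dots,n_m$ normalized to be orthonormal. On $\mathbf 1^\perp$, we have $T_k=t\mu\,\sigma\sigma^\top+w\sum_ah_ah_a^\top$. The block of $I-T_k$ on the $n_a$ is $1-w(1-\eta^2)>0$. Its Schur complement is one minus the left side of Eq. (10). Apply Theorem 1 with $j=2$. $\square$

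For irrelevant annotations ($\eta=0$), and likewise for uniform hyperedges, the threshold is $\mu=1/t_k$. Without cutting, it is $\mu=m+1$ whenever $c<(m+1)^2$. This locates the deterioration under many uniform hyperedges that was predicted in Ref. [1]. For the degree $c=12$ used there, Eqs. (5)–(7) give the following thresholds in $\mu$.

| $m$ | Uncut | $k_0$ | Cut into pieces of size $k_0$ |
|---|---|---|---|
| 4 | 5 | 12 | 4.03 |
| 8 | 9 | 5 | 5.24 |
| 12 | 13 | 4 | 6.36 |

With twelve uniform hyperedges, the overlap vanishes for every possible $\mu$. After cutting into random quadruples, it is positive for all $\mu>6.36$.

For large $m$, we have $1/t_k=(1-2/k)m+O(1)$, and $k=3$ is admissible when $c\le m^2/10$. Cutting into triples then lowers the threshold by a factor tending to three.

## V. Solution for regular graphs

On a regular graph, Eq. (2) represents Eq. (1) over a whole range of $\lambda$. Fix a finite $k\ge2$ and any $m\ge1$. Define the increasing function $\rho(t)$ by

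$$\frac{k\rho}{(1-\rho)(1+(k-1)\rho)}=\frac{2t}{1-t^2}, \tag{11}$$

and put

$$\omega=\frac1t+(d-1)t,\qquad \beta=2\Big(1-\frac1k\Big)(1-\rho),\qquad z=\omega+m(2-\beta).$$

Equations (3) and (4) give

$$\mathcal H=\frac t{1-t^2}\Big(z-A-2\sum_aP_a\Big),\qquad \mathcal K=\frac t{1-t^2}(\omega-A-\beta S). \tag{12}$$

Differentiating Eq. (11) gives $\rho'=(1+t^2)k\rho^2/[2t^2(1+(k-1)\rho^2)]$. Hence

$$z'(t)=-\frac{1+t^2}{t^2}(1-\chi). \tag{13}$$

Let $t_*\in(0,1)$ be the unique point where $\chi=1$. Since $\chi_0<1$ there, we have $t_*<1/\sqrt{d-1}$ and $\omega(t_*)>2\sqrt{d-1}$.

Write $z_j=(d+m)\lambda_j-d$, and let $\theta_j(\beta)$ be the $j$th largest eigenvalue of $A+\beta S$. On this scale, the uncut graph has eigenvalues $\theta_j(2)$ and band edge $2\sqrt{d-1}$.

**Theorem 2.** *In family (R), fix $j$ and let $s_j=\sup\{t\le t_*:\theta_j(\beta(t))\le\omega(t)\}$. The cut graph has band edge $z(t_*)$, and $z_j-z(s_j)\to0$ in probability. Moreover,*

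$$z(s_j)-z(t_*)\le\max\{\theta_j(2)-\omega(t_*),\,0\}. \tag{14}$$

*Thus cutting either closes a gap above the band or narrows it by at least $\omega(t_*)-2\sqrt{d-1}>0$.*

The formula for $z_j$ has the subordination form known for unitarily invariant models [12].

*Proof.* Let $\mathcal A$ be the operator $A+2\sum_aP_a$ on the limiting tree. There $\mathcal H\succeq0$ (Appendix A), so the spectrum of $\mathcal A$ lies at or below $z(t_*)$. For $t<t_*$, Eq. (B3) shows that $\mathcal H^{-1}$ has unit diagonal. The diagonal of $(z(t)-\mathcal A)^{-1}$ is therefore $t/(1-t^2)$. By Eq. (13), its derivative in $z$ diverges at $z(t_*)$, so this point is in the spectrum. Local convergence gives $\Theta(N)$ eigenvalues near it.

Put $v(t)=\theta_j(\beta(t))-\omega(t)$. Because $0\preceq S\preceq m$,

$$v(t')-v(t)\ge z(t)-z(t')>0\qquad(t<t'\le t_*). \tag{15}$$

Pass to a subsequence along which $s_j\to s$. Here $s>0$, because $\omega$ diverges at zero. For $t<s$, Proposition 1(a) gives $z_j\le z(t)+o(1)$. For $s<t<t_*$, Eq. (15) and Proposition 1(b) give $z_j\ge z(t)$. If $s=t_*$, the band supplies the lower bound instead.

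Finally, if $s_j<t_*$, then $v(s_j)=0$. Equation (14) follows from Eq. (15) and $\beta<2$. $\square$

## VI. Discussion

The two families differ in the origin of their band edges. In the SBM, the edge is attained by vectors centered on nodes of very high degree, where the tape is a small part of the total degree. Heuristically, a piece returns weight $2/k$ to each member, which raises the planted eigenvalue more than it raises these hub eigenvalues. A regular graph has no hubs, and Eq. (14) shows that its band gains on every outlier. As $k\to\infty$, the SBM threshold tends to the uncut one, in agreement with Ref. [1].

The restrictions in Theorem 1 cannot simply be dropped. For $m=1$ and finite $k$, whp many pieces consist entirely of isolated nodes, so $\lambda_2=2$. For $c>(m+1)^2$, the uncut formula would predict detection below $\mu=\sqrt c$, which is impossible with irrelevant annotations [13]. We have not determined the threshold for inadmissible sizes.

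Our notion of detection is a nonvanishing overlap of the eigenvector; we do not compute the accuracy of rounding by sign. We also expect slow convergence in $N$ when $c$ is much smaller than $(m+1)^2$, because the relevant hubs are then rare.

## Appendix A: Vectors supported on few nodes

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, whp, $x^\top\mathcal Hx\ge-\varepsilon|x|^2$ for all $x$ supported on at most $\delta N$ nodes. The same holds for $\mathcal H+F$ and $\mathcal K+F$ with $F$ flat.*

*Proof.* For a node set $V$, let $e(V)=\sum_\alpha(|\alpha\cap V|-1)_+$. We first show that whp $e(V)\le(1+\varepsilon)|V|$ whenever $|V|\le\delta N$.

Fix $V$ of size $s$, and assign its nodes to pieces one at a time. Each lands in a piece containing an earlier node of $V$ with conditional probability at most $Cs/N$. Thus the contribution of the random factors to $e(V)$ is dominated by a sum of independent Bernoulli variables with total mean $Cs^2/N$. It is at least $n$ with probability at most $e^{Cs}(s/N)^n$.

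In (P), take $n=(1+\varepsilon)s$ and sum over at most $(eN/s)^s$ sets. In (R), at most $\binom NpC^s$ sets induce $p$ components of $G$, and each spans at most $(1+\varepsilon/2)s-p$ edges. Take $n=p+\varepsilon s/2$ and use $\sum_p\binom Np(s/N)^p\le e^s$. In both cases, the failure probability is at most $\sum_{s\le\delta N}[C(s/N)^{\varepsilon/2}]^s$, which tends to zero for small $\delta$.

Let $n_i$ be the number of factors containing $i$. The bound on $e$ is exactly Hall's condition for the existence of weights $p_{\alpha i}\ge0$ with

$$\sum_{i\in\alpha}p_{\alpha i}\le1,\qquad \sum_{\alpha\ni i}p_{\alpha i}\ge n_i-1-\varepsilon\quad(i\in\operatorname{supp}x).$$

Since $C_\alpha$ has unit diagonal, $x_\alpha^\top C_\alpha^{-1}x_\alpha\ge x_i^2$ for each $i\in\alpha$. Therefore

$$x^\top\mathcal Hx=\sum_\alpha x_\alpha^\top C_\alpha^{-1}x_\alpha-\sum_i(n_i-1)x_i^2\ge-\varepsilon|x|^2.$$

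The same argument applies to $M$, and a flat matrix contributes only $O(\delta)|x|^2$. $\square$

On a tree of factors, $e(V)\le|V|$ always holds, so $\mathcal H\succeq0$.

**Lemma 2.** *Let $(X,\Omega)$ be $(\mathcal H+F,D+m)$ or $(\mathcal K+F,I)$. The following holds whp. If $X\preceq-\varepsilon\Omega$ on a $j$-dimensional space, then there is a linear map $\psi:\mathbb R^j\to\mathbb R^N$ with*

$$\|\psi(u)\|_\infty\le C|u|,\qquad \psi(u)^\top X\psi(u)\le-\tfrac\varepsilon2N|u|^2,$$

*where $C$ is independent of $N$.*

*Proof.* We use IMS localization [14]. Choose an $\Omega$-orthogonal basis $x^1,\dots,x^j$ of the space, with squared $\Omega$-norms $N$. Put $r_i^2=\sum_p(x_i^p)^2$. Let $\vartheta_i$ equal $0$ for $r_i\le B$ and $\pi/2$ for $r_i\ge B^2$, and interpolate linearly in $\log r_i$.

For $x=\sum_pu_px^p$ with $|u|=1$, set $\psi_i=x_i\cos\vartheta_i$ and $\zeta_i=x_i\sin\vartheta_i$. We have $\sum_l|X_{il}|\le C\Omega_{ii}$ and $rr'\log^2(r/r')\le(r-r')^2$. Hence

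$$|x^\top Xx-\psi^\top X\psi-\zeta^\top X\zeta|\le\frac12\sum_{i,l}|X_{il}|r_ir_l(\vartheta_i-\vartheta_l)^2\le\frac{CjN}{\log^2B}.$$

The vector $\zeta$ is supported on at most $jN/B^2$ nodes. Choose $B$ large and apply Lemma 1. $\square$

## Appendix B: Message passing on the limiting tree

### 1. The tree

We build a random tree of factors whose vertices are named by nodes of $G$, starting from a root $o$. In (P), a vertex named $i$ has a Poisson$(\bar A_{il})$ number of graph children named $l$. In (R), its graph children are its neighbors in $G$, except its parent if it was reached through an edge. For each attribute other than the one through which it was reached, the vertex also gets a new piece. The other $k-1$ members have independent uniform names in its class.

Breadth-first exploration couples the balls of fixed radius about two nodes with two independent trees, with probability $1-o(1)$, for all but $O(N)$ pairs of nodes. Ball sizes have bounded moments of every order. Consider any function of the named ball that is bounded by a polynomial in its size. Its average over the nodes then differs from the averaged tree expectation by $o(1)$ in $L^2$. We call this *local convergence*.

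Let $\pi_v$ be the product of the $\rho_\alpha$ along the path from $o$ to $v$. Equation (5) implies

$$\mathbb E\sum_{\operatorname{depth}(v)=\ell}\pi_v^2\le C\kappa^{2\ell}\quad\text{for some }\kappa<1, \tag{B1}$$

and likewise below any vertex. To see this, give a vertex the value $1/(1+(k-1)\rho^2)$ if it was reached through a piece. If it was reached through an edge, give it the value $1$ in (P) and $1/(1+t^2)$ in (R). The expected sum over its children of $\rho_\alpha^2$ times their values is at most its own value minus $1-\chi-o(1)$. Iteration gives Eq. (B1).

### 2. The recursion

Given a vector $f$ and initial messages $x^0_{i\to\alpha}$, define

$$x^{\ell+1}_{i\to\alpha}=f_i+\sum_{\alpha'\ni i,\ \alpha'\ne\alpha}\rho_{\alpha'}\sum_{l\in\alpha'\setminus i}x^\ell_{l\to\alpha'}.$$

Define $x_i^{\ell+1}$ in the same way, with no factor excluded. On the nodes of $\alpha$, we have $x^L=C_\alpha x^{L-1}_{\to\alpha}+(x^L_{\to\alpha}-x^{L-1}_{\to\alpha})$. Applying $C_\alpha^{-1}-I_\alpha$ and summing gives

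$$\mathcal Hx^L-f=\sum_\alpha(C_\alpha^{-1}-I_\alpha)(x^L_{\to\alpha}-x^{L-1}_{\to\alpha}). \tag{B2}$$

**Lemma 3.** *On the tree, let $f$ and the initial messages be bounded. Put $\xi_v=x^1_{v\to\alpha}-x^0_{v\to\alpha}$, where $\alpha$ is the parent factor of $v$. Suppose that, given the tree to depth $\ell\ge1$, the $\xi_v$ at depth $\ell$ are independent and centered, with bounded variances. Then, uniformly in $L\ge2$,*

$$\mathbb Ex_o^L=\mathbb Ex_o^1,\qquad \mathbb E(1+d_o)(x_o^L)^2\le C,\qquad \mathbb E(\mathcal Hx^L-f)_o^2\le C\kappa^{2L}.$$

*Proof.* We have $x_o^{\ell+1}-x_o^\ell=\sum_{\operatorname{depth}(v)=\ell}\pi_v\xi_v$. Given the first generation, this is centered and has variance at most $C(1+d_o)\kappa^{2\ell}$. The same bound holds for the message increments in Eq. (B2). The claims follow from Minkowski's inequality and the bounded moments of $d_o$. $\square$

Taking $x^0_{i\to\alpha}=f_i$ gives $x^L=\Gamma_Lf$, where $\Gamma_L$ sums the weights of nonbacktracking walks of length at most $L$. Where the neighborhood is a tree, $\Gamma_L$ restricted to a factor $\alpha$ equals $C_\alpha$. Let $f$ consist of independent random signs. Lemma 3 and local convergence give the Frobenius-norm bounds

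$$\frac1N\mathbb E\|\Gamma_L\|_{\rm F}^2\le C+o(1),\qquad \frac1N\mathbb E\|\mathcal H\Gamma_L-I\|_{\rm F}^2\le C\kappa^{2L}+o(1). \tag{B3}$$

### 3. Proof of Proposition 1(b)

For a bounded deterministic $\phi$, take $f=\mathcal K\phi$. For a piece of attribute $a$, start from $x^0_{i\to\alpha}=(\phi-w\Pi_a\phi)_i$. For an edge $il$, start from $\phi_i$ in (P) and from $(\phi_i-t\phi_l)/(1-t^2)$ in (R).

In the first step, a new piece contributes on average $(k-1)\rho(1-w)(\Pi_a\phi)_i=w(\Pi_a\phi)_i$. This equals $\phi_i-x^0_{i\to\alpha}$. In (R), each edge also contributes $\phi_i-x^0_{i\to\alpha}$, and these contributions sum to $(\phi-M\phi)_i$. In (P), the graph children contribute $t(\bar A\phi)_i$ on average, whatever the parent factor is. Hence $\mathbb Ex_o^1=\phi_o$, and Lemma 3 applies.

The vector $x=x^L$ is linear in $\phi$. By local convergence, $\langle u,x-\phi\rangle/N\to0$ in $L^2$, uniformly over bounded deterministic $u$. Therefore, whp,

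$$x^\top(D+m)x\le CN,\qquad x^\top(\mathcal H+F)x=\phi^\top(\mathcal K+F)\phi+O(\kappa^LN).$$

The same holds for the associated bilinear forms. Apply this to the $j$-dimensional space that Lemma 2 provides for $\mathcal K+F$, and take $L$ large. $\square$

### 4. Proof of Proposition 1(c)

For any $n$, a positive fraction of the nodes have degree at least $n$. Take $L$ large. By Eq. (B3) and local convergence, whp a positive fraction of nodes $o$ also have a tree neighborhood and satisfy $|\mathcal Hx-e_o|\le1$ for $x=\Gamma_Le_o$. For these, $x^\top\mathcal Hx\le1+|x|$ and $|x|^2\ge1+nt^2$. Their Rayleigh quotients are thus at most $2/(t\sqrt n)$.

Keep those nodes whose balls of radius $2L+1$ are smaller than a large constant. From them, greedily choose $\Theta(N)$ nodes at mutual distances greater than $2L+1$. The corresponding vectors have disjoint, nonadjacent supports. The min–max principle, with $n$ large, completes the proof. $\square$

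## Appendix C: Entropy bound

### 1. A Gaussian field

For $0<\gamma<1$, let $R=(\mathcal H+i\gamma)^{-1}$ and $\Sigma=|R|$. We write $\approx$ and $\lesssim$ for relations that hold up to an error whose expected absolute value, divided by $N$, vanishes as $N\to\infty$ and then $\gamma\to0$.

**Lemma 4.** *Under Eq. (5),*

$$\log\det\Sigma\approx\sum_\alpha\log\det C_\alpha,\qquad \sum_i(1+d_i)|\Sigma_{ii}-1|\approx0.$$

*The same holds for $M$ in place of $\mathcal H$, with the edges as the only factors.*

*Proof.* We use Hölder's inequality for $\|X\|_p=(N^{-1}\mathbb E\operatorname{tr}|X|^p)^{1/p}$, with $N$ large. Choose $L\ge2$ with $\kappa^L\le\gamma^2$. We have

$$R-\Gamma_L=R(I-\mathcal H\Gamma_L)-i\gamma R\Gamma_L,\qquad \|R\|_{\rm op}\le1/\gamma.$$

Equation (B3) gives, in turn, $\|R\|_2\le C$, $\|R\|_4\le C\gamma^{-1/2}$, and $\|R-\Gamma_L\|_{4/3}\le C\sqrt\gamma$.

Multiply every $\rho_\alpha$ by $u\in[0,1]$. All these bounds persist, and $\|\partial_u\mathcal H\|_4\le C$. Since $\Gamma_L$ restricts to $C_\alpha$ on a tree,

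$$\partial_u\operatorname{tr}\log(\mathcal H+i\gamma)=\operatorname{tr}(R\,\partial_u\mathcal H)\approx\operatorname{tr}(\Gamma_L\partial_u\mathcal H)\approx-\partial_u\sum_\alpha\log\det C_\alpha.$$

Integrate from $u=0$, where $\mathcal H=I$. The real part is the first claim.

The imaginary part shows that $\Theta=\arg(\mathcal H+i\gamma)$ satisfies $\|\Theta\|_1\to0$. Its spectrum lies in $(0,\pi)$, so $\|\Sigma-R\|_{4/3}\le\|R\|_2\|\Theta\|_4\to0$. Hence $\|\Sigma-\Gamma_L\|_{4/3}\to0$. Pairing $\Sigma-\Gamma_L$ with a diagonal matrix with entries $\pm(1+d_i)$ proves the second claim. $\square$

### 2. Excluding bounded negative directions

**Lemma 5.** *Assume Eq. (5). Let $F$ be deterministic and symmetric, with $\operatorname{tr}|F|=o(N)$ and $\mathcal K+F\succeq0$. For every $\varepsilon>0$, whp $\psi^\top(\mathcal H+F)\psi\ge-\varepsilon N$ for all $\psi\in[-1,1]^N$.*

*Proof.* We construct a partition function whose mean is explicit. Shifting the Gaussian field along a negative direction would make it exponentially larger than that mean.

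*Step 1: The partition function.* The edges in (R) are fixed factors, and all other factors are random. Let $\Delta_{\rm f}$ and $\Delta_{\rm r}$ be the sums of $\log\det C_\alpha$ over the two kinds. Set $\bar A=0$ in (R).

The log density of $N(0,C_\alpha)$ relative to $N(0,I)$ is

$$\ell_\alpha(x)=-\tfrac12x^\top(C_\alpha^{-1}-I)x-\tfrac12\log\det C_\alpha.$$

For a piece of attribute $a$, let $\tilde y_\alpha$ be the restriction of $y-\Pi_ay$ to $\alpha$. For an edge, let it be the restriction of $y$. Since $W_a\Pi_a=-w\Pi_a$,

$$\sum_{\alpha\text{ random}}\ell_\alpha(\tilde y_\alpha)=-\tfrac12y^\top(\mathcal H-\mathcal K-t\bar A)y-\tfrac12\Delta_{\rm r}. \tag{C1}$$

Let $[x]$ round each coordinate toward zero onto the grid $n^{-1}\mathbb Z\cap[-n,n]$, and put $g_\alpha(x)=\ell_\alpha([x])$. From now on, $\approx$ and $\lesssim$ include a final limit $n\to\infty$, and all errors are uniform in $\psi$. Define

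$$\Phi(y)=\sum_{\alpha\text{ random}}g_\alpha(\tilde y_\alpha),\qquad \Lambda(y)=\log\mathbb Ee^{\Phi(y)},\qquad Z=\int e^{-\frac12y^\top(\mathcal K+F+\gamma)y+\Phi(y)-\Lambda(y)}\,dy.$$

Then $\mathbb EZ=(2\pi)^{N/2}\det(\mathcal K+F+\gamma)^{-1/2}$. This determinant is at least $|\det(\mathcal K+F+i\gamma)|$. The matrix $\mathcal K+F$ differs from $I$ in (P), or from $M$ in (R), by a matrix of trace norm $o(N)$. That changes the logarithm of the last determinant by $o(N)/\gamma$. By Lemma 4 and Markov's inequality, whp

$$\log Z\lesssim\tfrac N2\log2\pi+\tfrac12\Delta_{\rm f}. \tag{C2}$$

*Step 2: A trial field.* Fix the graph, the cut, $\psi$, and $s\in(0,1)$. Let $Y\sim N(s\psi,\Sigma)$, and write $\langle\cdot\rangle$ for its expectation. The Gibbs variational principle and Lemma 4 give

$$\log Z\gtrsim\tfrac N2\log2\pi e+\tfrac12(\Delta_{\rm f}+\Delta_{\rm r})+\big\langle-\tfrac12Y^\top(\mathcal K+F+\gamma)Y+\Phi(Y)-\Lambda(Y)\big\rangle. \tag{C3}$$

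Subtracting class means changes each covariance by $O(\gamma^{-1}N^{-1/2})$. Each coordinate $\tilde Y_i$ is Gaussian with bounded mean. Hence $\langle(\tilde Y_i-[\tilde Y_i])^2\rangle$ is at most $C|\Sigma_{ii}-1|$ plus a term that vanishes in our limits. Also, $|g_\alpha(x)-\ell_\alpha(x)|\le C|x|\,|x-[x]|$. By Cauchy–Schwarz and Lemma 4, we may replace $\Phi$ in Eq. (C3) by the expression in Eq. (C1).

*Step 3: The normalization.* We claim that

$$\langle\Lambda(Y)\rangle\lesssim\tfrac12s^2t\,\psi^\top\bar A\psi+Cs^4N. \tag{C4}$$

For a standard Gaussian vector $X$ and a shift $b$,

$$\mathbb Ee^{\ell_\alpha(X+b)}=\exp\Big(\rho_\alpha\sum_{p<q}b_pb_q\Big). \tag{C5}$$

As $n\to\infty$, the same holds for $g_\alpha$, uniformly over bounded $b$. Indeed, both integrands are bounded by $Ce^{v|X+b|^2/2}$ for some $v<1$.

Since $\sum_{i,l}\Sigma_{il}^2\le N/\gamma^2$, almost all off-diagonal covariances are small. The diagonal is controlled by Lemma 4, and $g_\alpha$ is bounded. In averages over tuples of nodes, we may therefore replace the centered coordinates of $Y$ or $\tilde Y$ by independent standard Gaussians and use Eq. (C5).

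By independence, $\Lambda$ is a sum of contributions from the edges and from the classes. In (P), the edges contribute at most $\sum_{i<l}\bar A_{il}(e^{g(y_i,y_l)}-1)$. Up to a negligible error, its average is

$$\sum_{i<l}\bar A_{il}\big(e^{s^2t\psi_i\psi_l}-1\big)=\tfrac12s^2t\,\psi^\top\bar A\psi+O(s^4N)+O(1).$$

For a class $V$, the pieces are consecutive blocks of a uniform ordering. Along this ordering, the rounded values are independent samples from their empirical law, conditioned on reproducing that law. The conditioning event has probability at least $(N+1)^{-(2n^2+1)}$ by the method of types [15]. The class therefore contributes at most

$$\frac{|V|}k\log\Big(|V|^{-k}\sum_{i_1,\dots,i_k\in V}e^{g(\tilde y_{i_1},\dots,\tilde y_{i_k})}\Big)+O(n^2\log N).$$

Move $\langle\cdot\rangle$ inside the logarithm by Jensen's inequality, and apply Eq. (C5) with $b_p=s\tilde\psi_{i_p}$. The term of order $s^2$ vanishes because $\tilde\psi$ sums to zero on $V$. The contribution is thus $O(s^4N)$, which proves Eq. (C4).

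*Step 4: Comparison.* We have $\operatorname{tr}(\mathcal H\Sigma)\le N$. The terms $\operatorname{tr}((F-t\bar A)\Sigma)$ and $\gamma\langle|Y|^2\rangle$ are negligible. Equations (C1), (C3), and (C4) give

$$\log Z\gtrsim\tfrac N2\log2\pi+\tfrac12\Delta_{\rm f}-\tfrac12s^2\psi^\top(\mathcal H+F)\psi-Cs^4N.$$

Together with Eq. (C2), this yields $\psi^\top(\mathcal H+F)\psi\gtrsim-Cs^2N$ simultaneously for all $\psi$. Choose $s$ small and apply Markov's inequality to the error. $\square$

### 3. Proof of Proposition 1(a)

Let $F_-\succeq0$ be the negative part of $\mathcal K+F$. It has bounded norm and rank less than $j$. A flat matrix has trace norm $O(\sqrt N)$, so Lemma 5 applies to $F+F_-$.

Suppose that $\nu_j(\mathcal H+F)<-\varepsilon$. In Lemma 2, choose a unit vector $u$ with $F_-\psi(u)=0$. Then $\psi=\psi(u)$ has bounded entries and satisfies $\psi^\top(\mathcal H+F+F_-)\psi\le-\varepsilon N/2$. By Lemma 5, this has vanishing probability. $\square$
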